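# Estimating the Number of Pareto Optimal Solutions Is Σ₂ᵖ-Hard, Even with Two Criteria and No Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

The complexity of estimating the size of a Pareto set is studied for sum objectives with integer weights in binary encoding. For the unconstrained bicriteria problem on $m$ elements and every fixed $0<\varepsilon<1$, it is $\Sigma_2^p$-hard to distinguish instances with at most $2^{m^\varepsilon}$ Pareto optimal solutions from instances with at least $2^{m-m^\varepsilon}$. Unless the polynomial hierarchy collapses, this number is therefore not a $\#P$ function, and a polynomial time algorithm can neither estimate it nor sample the Pareto set uniformly, even with free calls to an integer programming solver.

The proof rests on a structural result. All linear equality constraints of a multicriteria binary program in $n$ variables can be removed at the price of $O(\log n)$ new variables and polynomially many new, explicitly known, efficient vectors. Hardness with an exponential gap carries over to shortest paths, spanning trees, assignments and the metric TSP with nonnegative weights. With nonuniform reductions and weights of both signs, it carries over to every problem with exponentially many feasible solutions.

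**Keywords:** Multicriteria Optimization, Combinatorial Optimization, Approximate Counting, Polynomial Hierarchy

**AMS subject classification:** 90C29, 90C27, 68Q17

## 1 Introduction

The number of Pareto optimal solutions of a combinatorial multicriteria problem decides how the problem can be treated. A small Pareto set can be shown to the decision maker, whereas a large one has to be sampled or approximated. Both cases occur. Exponentially many efficient vectors are possible for paths, trees and tours [7, 8, 9], while random knapsack instances have polynomially many in expectation [2]. One would therefore like to estimate the number for the instance at hand.

Ehrgott [6], continuing work of Serafini [15], examined counting problems for multiple criteria. He showed that counting the solutions which meet two given bounds is $\#P$-complete even if every subset of the ground set is feasible, and he argued that such hardness is typical. The size of the Pareto set enters his discussion through worst case bounds. Bökler, Ehrgott, Morris and Mutzel [3] later proved that, for shortest paths, approximating the number of efficient vectors within a factor better than $3/2$ is co$NP$-hard. This is the only inapproximability result for this number that we know of.

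These results do not exclude a practical method. Every $\#P$ function can be estimated accurately with polynomially many calls to an integer programming solver [10, 18]. With two criteria, such a solver can also test Pareto optimality and step from one efficient vector to the next. We will see that it is nevertheless of almost no help in estimating the size of the Pareto set.

In Section 2 we prove that the unconstrained problem of [6] is universal. The efficient set of any binary program with linear equations and $n$ variables reappears, together with polynomially many known vectors, as the efficient set of an unconstrained instance with $n+O(\log n)$ elements (Theorem 1). In Section 3 we deduce the main result: with two criteria and $m$ elements it is $\Sigma_2^p$-hard to tell $2^{m^\varepsilon}$ Pareto optimal solutions from $2^{m-m^\varepsilon}$ (Theorem 2). We also show in which sense the complexity class and the two thresholds are best possible. Section 4 extends the hardness to the classical problems and, by nonuniform reductions, to all problems with exponentially many feasible solutions.

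The second level of the polynomial hierarchy has appeared in related settings, namely bilevel knapsack problems [4] and counting the minimal models of a formula [5]. The latter amounts to one criterion per variable and arbitrary constraints. Our difficulty is the absence of constraints: elements which create many efficient vectors in one part of the efficient set remain available in all other parts.

Two ingredients of our construction have precedents. Hiding unwanted solutions behind two extra points is the idea of [3], where these points are simply two additional paths. That a few knapsack items in geometric progression can erase many Pareto optimal solutions was observed by Nikoleit, Anand, Naredla and Röglin [12].

We now fix the notation and recall the facts needed from complexity theory.

### 1.1 Multicriteria Problems and Binary Programs

We use the notation of [6]. A combinatorial problem (P) has a ground set $E=\{e_1,\dots,e_m\}$ and a feasible set $\mathcal F\subseteq 2^E$. Given weight vectors $w(e)\in\mathbb Z^Q$, encoded in binary, the problem $Q$-$\sum P$ is

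$$\min_{S\in\mathcal F}\ f(S),\qquad f(S)=(f_1(S),\dots,f_Q(S))=\sum_{e\in S}w(e).$$

A solution $S$ dominates $S'$ if $f(S)\le f(S')$ componentwise and $f(S)\ne f(S')$. Feasible solutions which are not dominated are **Pareto optimal**, and their values are **efficient**. We write $\mathcal P$ for the set of Pareto optimal solutions and $\mathcal E=f(\mathcal P)$.

The unconstrained problem $Q$-$\sum UCP$ has $\mathcal F=2^E$. For $Q=2$ it is the problem of trading weight against profit in a knapsack.

A **multicriteria binary program** is a problem

$$\min\Big\{\sum_{i=1}^n w(i)x_i\ :\ Ax=b,\ x\in\{0,1\}^n\Big\}\tag{BP}$$

with integer data and any number of equations. Its efficient set is denoted by $\mathcal E(\mathrm{BP})$. We identify $x$ with a subset of $[n]=\{1,\dots,n\}$. Inequalities can be included by means of binary slack variables.

### 1.2 The Polynomial Hierarchy and Approximate Counting

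An algorithm **estimates** a number $N$ **within a factor** $\kappa$ if, with probability at least $2/3$, it returns a number between $N$ and $\kappa N$. If $\mathcal F\neq\emptyset$, the constant answer $2^m$ estimates $|\mathcal E|$ and $|\mathcal P|$ within a factor $2^m$.

A **solver algorithm** is a randomized polynomial time algorithm with an oracle for $NP$. Equivalently, it may solve single objective integer programs at unit cost.

We will use three standard facts.

* **(F1)** Let $\varphi(x,y)$ be a formula in 3-CNF, and call an assignment $x$ **good** if no $y$ satisfies $\varphi(x,y)$. Deciding whether a good $x$ exists is complete for $\Sigma_2^p=NP^{NP}$ [17].
* **(F2)** Every function in $\#P$ can be estimated within a factor 2 by a solver algorithm. This holds relative to any oracle [10, 18].
* **(F3)** If a solver algorithm decides a $\Sigma_2^p$-complete problem, even with advice of polynomial length, then the polynomial hierarchy collapses. This is the Karp–Lipton theorem [11] relative to an $NP$ oracle, applied after fixing the random bits as part of the advice.

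## 2 Eliminating the Constraints of a Multicriteria Binary Program

This section is devoted to the following result.

**Theorem 1** *Let $Q\ge2$ and $n\ge 2$. From an instance of (BP) one can compute in polynomial time an instance of $Q$-$\sum UCP$ with $n+O(\log n)$ elements, a vector $v\in\mathbb Z^Q$, and a set $\mathcal J\subseteq\mathbb Z^Q$ of $n^{O(1)}$ vectors, such that the efficient set of the unconstrained instance is the disjoint union*

$$\mathcal E=(\mathcal E(\mathrm{BP})+v)\ \cup\ \mathcal J .$$

*If a solution has value $k+v$ with $k\in\mathcal E(\mathrm{BP})$, then its restriction to the first $n$ elements is a feasible solution of (BP) of value $k$. The implied constants are absolute.*

Most of the construction depends on $n$ only. This part is carried out in Sections 2.1 and 2.2. The data of (BP) enter in Section 2.3.

### 2.1 Sizes and costs

An **item system** is a finite set $G$ of items, each with a rational **size** $a(e)$ and a rational **cost** $c(e)$. Both may be negative, and both are extended additively to subsets. A subset is **cheapest** if no subset of the same size has smaller cost.

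All our systems contain $n$ distinguished items $1,\dots,n$.

**Definition 1** *Let $U\subseteq G$.*

1. *$U$ is **ordered** if $U\cap[n]=\{1,\dots,j\}$ for some $0\le j\le n$. Otherwise it is **unordered**.*
2. *$U$ is **fragile** if $G$ has a subset of size $a(U)+1$ and a subset of size $a(U)-1$, both of cost at most $c(U)-1$.*

The next observation follows by replacing $V\cap G$ with another subset of $G$.

**Remark 1** *Let $V$ be cheapest in a system containing $G$. Then $V\cap G$ is cheapest in $G$. If $V\cap G$ is also fragile in $G$, then every modification of $V$ outside $G$ which changes the size by $\pm1$ raises the cost by at least 1.*

A **counter** with unit $(\alpha,\gamma)$ and integer capacity $C\ge1$ consists of items with (size, cost) equal to $j\cdot(\alpha,\gamma)$, one for each term of

$$j=1,2,4,\dots,2^{s-1},\ C-2^s+1,\qquad s=\lfloor\log_2C\rfloor .$$

Its subsets realize exactly the multiples $0,1,\dots,C$ of the unit. We therefore treat a counter as an integer variable between $0$ and $C$. It uses $s+1$ items.

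**Lemma 1** *One can construct a system $G_0$ of $n+O(\log n)$ items, with integer sizes and costs of absolute value $n^{O(1)}$ and with $a(i)>0$ for $i\in[n]$, and an integer $\ell_0$, such that the following holds.*

1. *All subsets of size $\ell_0$ have the same cost, and every $S\subseteq[n]$ is the intersection of one of them with $[n]$.*
2. *Every cheapest unordered subset is fragile.*

**Proof:**

Let $B=n(n+1)/2$, $D=2B+1$, $Y=2D+1$ and $K=2Y+1$. The system is given in Table 1.

| | size | cost | capacity |
|---|---|---|---|
| item $i\in[n]$ | $K(D+i)$ | $i-D$ | |
| counter $u$ | $KD$ | $-D$ | $n$ |
| counter $u'$ | $K$ | $1$ | $B$ |
| counter $y$ | $2$ | $0$ | $Y+1$ |
| counter $y'$ | $K+2$ | $0$ | $Y-1$ |

Table 1: The System $G_0$ (Entries for Counters Are per Unit)

A subset which meets $[n]$ in $S$ has size

$$K\Big(D(|S|+u)+\sum_{i\in S}i+u'+y'\Big)+2(y+y').$$

Put $\ell_0=K(Dn+B)$. Since $K$ is odd and $0\le y+y'<K$, a subset of size $\ell_0$ has $y=y'=0$. Since $\sum_{i\in S}i+u'\le2B<D$, the size then equals $\ell_0$ if and only if

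$$|S|+u=n\qquad\text{and}\qquad\sum_{i\in S}i+u'=B .$$

These equations can be satisfied for every $S$, and the cost is always $B-Dn$. This proves the first claim.

Now let $U$ be cheapest and unordered. Then there is an $i\in[n-1]$ with $i\notin U$ and $i+1\in U$. Put $d=D+i$, so that $d\le Y-1$. We consider two operations.

* The *exchange* replaces item $i+1$ by item $i$. It changes the size by $-K$ and the cost by $-1$.
* The *insertion* adds item $i$. It changes the size by $Kd$ and the cost by $i-D\le-1$.

Moving one unit from $y$ to $y'$ changes the size by $K$ at no cost. As $U$ is cheapest, neither operation can be compensated by moving units between these two counters. Hence

$$y=0\ \text{ or }\ y'=Y-1,\tag{1}$$

$$y'<d\ \text{ or }\ y+d\ge Y+2.\tag{2}$$

If $y=0$, perform the exchange and raise $y$ to $Y$ or to $Y+1$. The size changes by $-1$ or $+1$, respectively, and the cost drops by 1.

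Otherwise (1) gives $y'=Y-1\ge d$, and (2) gives $y+d\ge Y+2$. Let $j\in\{Y,Y+1\}$. Perform the insertion, lower $y'$ by $d-1$, and replace $y$ by $y+d-1-j$. The latter value lies between $0$ and $y$. The size changes by

$$Kd-(K+2)(d-1)+2(d-1-j)=K-2j,$$

which is $+1$ or $-1$ according to the choice of $j$. The cost drops by at least 1. In both cases $U$ is fragile. □

### 2.2 Isolating one size

We want unordered sets to be cheapest at the size $\ell_0$ only. By Remark 1, one further item of size 1 and cost 0 would eliminate all cheapest unordered sets, including those we need. The next lemma provides a group of items which has the same effect in all of its states but one. In the remaining state it eliminates the unordered sets below a prescribed size.

For $\mu\ge2$, a system is **$\mu$-bounded** if its sizes and costs have a common denominator $N\le\mu$, and both $\sum_e|a(e)|$ and $\sum_e|c(e)|$ are at most $\mu$.

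**Lemma 2** *Let $G$ be a $\mu$-bounded system and let $\ell$ be the size of one of its subsets. Suppose that every cheapest unordered subset of $G$ is fragile and has size in $\ell+\mathbb Z$. Then, in time polynomial in $\mu$ and $|G|$, one can add $O(\log\mu)$ items to obtain a $\mu^{O(1)}$-bounded system $G^+$. Among the new items are an item $o$ and a different item $\lambda$, the latter of positive integer size, such that the following holds.*

1. *Every cheapest unordered subset of $G^+$ has the form $U\cup\{o\}$, where $U$ is a cheapest unordered subset of $G$ with $a(U)\ge\ell$.*
2. *The cheapest subsets of size $\ell+a(o)$ which contain $o$ are exactly the sets $U\cup\{o\}$, where $U$ is a cheapest subset of $G$ of size $\ell$.*
3. *There is a cheapest subset of size $\ell+a(o)$ which does not contain $o$. Every such subset contains $\lambda$ and all items of $G$ of positive integer size, and no item of $G$ of negative integer size.*

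**Proof:**

*Construction.* Let $\Lambda$ be the least integer exceeding both $\sum_{e\in G}|a(e)|$ and $\sum_{e\in G}|c(e)|$. Any two subsets of $G$ differ by less than $\Lambda$ in size and in cost. Let $c^*$ be the least cost of a subset of $G$ of size $\ell$.

Extend $G$ to a system $H$ by two counters: $p$ with unit $(1,\Lambda)$ and capacity $\Lambda$, and $p'$ with unit $(-1,\Lambda)$ and capacity $2\Lambda$. Let $\lambda$ be any item of $p$.

Let $\delta$ be the largest integer such that $\ell+\delta$ is the size of a subset of $H$. Then $\Lambda\le\delta<2\Lambda$. The maximality of $\delta$ implies:

> $(*)$ Every subset of $H$ of size $\ell+\delta$ contains all items of $H$ of positive integer size and none of negative integer size.

In particular such a subset has $p=\Lambda$ and $p'=0$. Let $U^+$ be a cheapest one, and put

$$\Delta=c(U^+)-c^*<\Lambda^2+\Lambda,\qquad W=6\delta\Lambda N,\qquad\Omega=3W+1 .$$

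Note that $\Omega$ is coprime to $\delta N$.

The system $G^+$ consists of $H$ and the items in Table 2, which we call the *switch*. Each of them has a nominal size, a nominal cost, and a mass. The total mass is $\Omega$.

| | nominal size | nominal cost | mass | capacity |
|---|---|---|---|---|
| counter $r$ | $0$ | $0$ | $1$ | $W$ |
| counter $r'$ | $0$ | $1/2$ | $1$ | $W$ |
| item $o'$ | $-1$ | $0$ | $1$ | |
| item $o$ | $\delta$ | $\Delta$ | $W$ | |

Table 2: The Switch (Entries for Counters Are per Unit)

The true size and cost of an item of the switch are

$$(a,c)=(\text{nominal size},\ \text{nominal cost})-\frac{\text{mass}}{\Omega}\Big(\delta,\ \Delta+\frac W2\Big).\tag{3}$$

Items of $H$ have mass 0, and their nominal values are the true ones. Formula (3) has two consequences. Sets of equal mass can be compared by their nominal values. The whole switch has true size $-1$ and true cost $0$.

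The numbers $c^*$, $\delta$ and $\Delta$ are found by dynamic programming over the polynomially many possible sizes. All capacities are $\mu^{O(1)}$, and $2N\Omega$ is a common denominator. This gives the bounds on time, items and numbers.

*Proof of 1.* Let $V$ be cheapest and unordered in $G^+$, and let $U=V\cap G$. Then $U$ is cheapest and unordered in $G$, hence fragile. We apply Remark 1 three times.

* Lowering $p$ or $p'$ by one changes the size by $\pm1$ and lowers the cost. Hence $p=p'=0$.
* Exchanging $o'$ with one unit of $r$ or $r'$, in either direction, preserves the mass. It changes the size by $\pm1$ and the cost by at most $1/2$. Hence $r=r'=0$ if $o'\notin V$, and $r=r'=W$ if $o'\in V$.
* Adding or removing the whole switch changes the size by $\pm1$ at no cost. Hence $V$ contains some of the switch but not all of it.

So $V$ contains either all of the switch except $o$, or $o$ alone.

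In the first case, set $r'=0$, add $o$, and set $p'=\delta$. Mass and size are unchanged, and the cost changes by

$$\Delta-\frac W2+\delta\Lambda<\Lambda^2+\Lambda+\delta\Lambda-3\delta\Lambda\le0 .$$

This is impossible. Therefore $V=U\cup\{o\}$.

Suppose that $a(U)<\ell$. Then $a(U)=\ell-j$ for an integer $1\le j<\Lambda$. Take $U^+$, lower $p$ by $j$, and set $r=W$. The resulting set has mass $W$ and nominal size $\ell+\delta-j$, just like $V$. Its nominal cost is

$$c^*+\Delta-j\Lambda<c(U)+\Delta .$$

The right hand side is the nominal cost of $V$, a contradiction.

*Proof of 2 and 3.* Let $V$ be any subset of size $\ell+a(o)=\ell+\delta-W\delta/\Omega$, and let $\omega$ be its mass. All nominal sizes are multiples of $1/N$, and so is $\ell$. Hence $\Omega$ divides $(\omega-W)\delta N$, and therefore it divides $\omega-W$. As $0\le\omega\le\Omega$ and $0<W<\Omega$, we obtain $\omega=W$. Thus $V$ has nominal size $\ell+\delta$, and it suffices to compare nominal costs.

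If $o\in V$, no other item of the switch is present, and $V\cap H$ has size $\ell$. If $p+p'\ge1$, the cost of $V\cap H$ is at least $c(V\cap G)+\Lambda>c^*$. So the nominal cost of $V$ is at least $c^*+\Delta$, with equality exactly for the sets described in 2.

If $o\notin V$, then $o'\notin V$, because otherwise $V\cap H$ would have size $\ell+\delta+1$. So $V\cap H$ has size $\ell+\delta$, and the nominal cost of $V$ is at least $c(U^+)=c^*+\Delta$. Equality is attained by $U^+$ together with $r=W$.

The minimum is the same in both cases. Together with $(*)$ this proves 2 and 3. □

Applying the lemma once from each side isolates a single size.

**Proposition 1** *In time polynomial in $n$ one can construct a system $G^*$ of $n+O(\log n)$ items with integer sizes and costs, two items $\lambda,\rho\in G^*\setminus[n]$, and a size $\ell^*$ with the following properties.*

1. *Every cheapest subset of size different from $\ell^*$ is ordered.*
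2. *The intersections of the cheapest subsets of size $\ell^*$ with $[n]\cup\{\lambda,\rho\}$ are exactly the subsets of $[n]$, the set $[n]\cup\{\lambda\}$, and the set $\{\rho\}$.*

**Proof:**

By Lemma 1, we can apply Lemma 2 to $G_0$ and $\ell_0$. We obtain a system $G_1$ with special items $o_1$ and $\lambda$. Let $\ell_1=\ell_0+a(o_1)$. Every cheapest unordered subset of $G_1$ consists of $o_1$ and a fragile subset of $G_0$ of integer size at least $\ell_0$. It is therefore fragile in $G_1$, and its size lies in $\ell_1+\{0,1,2,\dots\}$.

Now multiply all sizes in $G_1$ by $-1$. This does not affect which sets are cheapest or fragile. Apply Lemma 2 with $\ell=-\ell_1$, and obtain $G^*$ with special items $o_2$ and $\rho$. Let $\ell^*=-\ell_1+a(o_2)$.

Every cheapest unordered subset of $G^*$ has the form $V\cup\{o_2\}$, where $V$ is cheapest and unordered in $G_1$. The new size of $V$ is at least $-\ell_1$ by the second application and at most $-\ell_1$ by the first. This proves 1.

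By parts 2 and 3 of Lemma 2, the cheapest subsets of size $\ell^*$ are of three kinds, and each kind occurs.

* Sets $U\cup\{o_1,o_2\}$, where $U\subseteq G_0$ had size $\ell_0$. They avoid $\lambda$ and $\rho$, and by Lemma 1 they realize every subset of $[n]$.
* Sets containing $o_2$ but not $o_1$. They contain $[n]\cup\{\lambda\}$ and avoid $\rho$.
* Sets not containing $o_2$. They contain $\rho$. They avoid $[n]\cup\{\lambda\}$, since these items have negative integer size after the change of sign.

Finally, multiply all sizes, all costs and $\ell^*$ by a common denominator. □

### 2.3 Proof of Theorem 1

**Proof:**

We first merge the equations of (BP) into one. Choose an integer $\beta>\max_j(\sum_i|A_{ji}|+|b_j|)$, multiply the $j$-th equation by $\beta^{j-1}$, and add. Write the result as

$$g(S):=\sum_{i\in S}g_i=g_0 .$$

This equation is equivalent to $Ax=b$. Indeed, if it holds, the first nonzero residual of $Ax=b$ would have to be divisible by $\beta$.

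Let $d=(1,-1,0,\dots,0)\in\mathbb Z^Q$ and $R=\max_q\sum_i|w_q(i)|$. We attach vectors $z(e)\in\mathbb Z^Q$ to the items of $G^*$. For $i\in[n]$ let

$$z(i)=w(i)+(2R+1)g_i\,d ,$$

and let $z(e)=0$ outside $[n]\cup\{\lambda,\rho\}$. For $U\subseteq G^*$ put $\hat z(U)=\sum_{e\in U}z(e)-(2R+1)g_0\,d$. For $S\subseteq[n]$ there are three cases.

* If $g(S)=g_0$, then $\hat z(S)$ is the value of $S$ in (BP), and it lies in $[-R,R]^Q$.
* If $g(S)>g_0$, then $\hat z_1(S)\ge R+1$.
* If $g(S)<g_0$, then $\hat z_2(S)\ge R+1$.

The integer $T=1+R+(2R+1)\sum_{i=0}^n|g_i|$ exceeds $|\hat z_q(S)|$ for all $q$ and all $S\subseteq[n]$. Define $z(\rho)$ and $z(\lambda)$ by the conditions

$$\hat z(\{\rho\})=(R+1,-T,\dots,-T),\qquad \hat z([n]\cup\{\lambda\})=(-T,R+1,-T,\dots,-T).\tag{4}$$

For every infeasible $S$, one of these two vectors dominates $\hat z(S)$. Neither dominates $\hat z(S)$ for a feasible $S$. They are not dominated by each other or by any $\hat z(S)$.

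The unconstrained instance has ground set $G^*$ and weights

$$w'(e)=M\,a(e)\,d+L\,c(e)\,(1,\dots,1)+z(e),$$

where

$$L=1+\sum_e\|z(e)\|_\infty,\qquad M=L+L\sum_e|c(e)| .$$

Two sets of different sizes are incomparable, because the larger one is strictly worse in the first criterion and strictly better in the second. Of two sets with equal sizes and different costs, the cheaper one dominates. Hence a set is Pareto optimal if and only if it is cheapest and its vector $\hat z$ is not dominated by that of another cheapest set of the same size.

By part 2 of Proposition 1, the efficient vectors of sets of size $\ell^*$ are the elements of $\mathcal E(\mathrm{BP})$ and the two vectors (4), all translated by

$$v=M\ell^*d+Lc^*(1,\dots,1)+(2R+1)g_0\,d .$$

Here $c^*$ is the least cost at size $\ell^*$. A set of value $k+v$ with $k\in\mathcal E(\mathrm{BP})$ is cheapest of size $\ell^*$ and has $\hat z=k\in[-R,R]^Q$. So it avoids $\lambda$ and $\rho$, and its restriction to $[n]$ is feasible with value $k$.

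By part 1 of Proposition 1, all Pareto optimal sets of other sizes are ordered. There are only $(n+1)2^{O(\log n)}=n^{O(1)}$ ordered sets. We can therefore compute the efficient vectors at these sizes by listing the ordered sets and deleting the dominated ones. Let $\mathcal J$ consist of these vectors and the two translates of (4). □

## 3 The Complexity of Estimating the Number of Pareto Optimal Solutions

### 3.1 Sum objectives

A perturbation allows us to treat $|\mathcal P|$ and $|\mathcal E|$ together.

**Lemma 3** *The weights of any instance of 2-$\sum P$ can be changed in polynomial time so that the new Pareto set consists of exactly one solution for each old efficient vector, and so that these solutions have distinct new values.*

**Proof:**

Let $R=\max_q\sum_e|w_q(e)|$, and replace the objectives by $(R+1)f_1+f_2$ and $f_1+(R+1)f_2$. Equal values remain equal and incomparable values remain incomparable. Domination becomes strict in both criteria.

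Now multiply all weights by $2^m$ and add $2^{i-1}$ to both weights of $e_i$. All strict inequalities survive. Among solutions with the same old value, the one with the least $\sum_{e_i\in S}2^{i-1}$ dominates the others. □

We can now prove the main result.

**Theorem 2** *Let $0<\varepsilon<1$ be fixed. For instances of 2-$\sum UCP$ with $m$ elements and $|\mathcal P|=|\mathcal E|$, it is $\Sigma_2^p$-hard to distinguish the cases*

$$|\mathcal E|\ge2^{m-m^\varepsilon}\qquad\text{and}\qquad|\mathcal E|\le2^{m^\varepsilon}.$$

**Proof:**

Let $\varphi(x,y)$ be a formula as in (F1), with $x\in\{0,1\}^k$ and length $s\ge k$. We may assume that $s$ is sufficiently large in terms of $\varepsilon$. Put $t=s^{\lceil2/\varepsilon\rceil}$.

We define a binary program with variables $x$, $y$, $h$ and $u_1,\dots,u_t$. For every clause of $\varphi$ we require that the number of true literals is at least $h$. We also require

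$$u_1+\dots+u_t+th\le t .$$

Two slack variables per clause and $O(\log t)$ further ones turn these inequalities into equations. Thus we obtain an instance of (BP) with $n=t+O(s)$ variables. With $X=\sum_i2^{i-1}x_i$ and $Z=\sum_j2^{j-1}u_j$, the objectives are

$$f_1=2^{t+2}X+Z-2^th,\qquad f_2=-2^{t+2}X-Z-2^th .$$

Solutions with different $x$ are incomparable. So fix $x$ and disregard the terms in $X$.

* With $h=0$ every $u$ is feasible. This gives the $2^t$ pairwise incomparable values $(Z,-Z)$, $0\le Z<2^t$.
* A feasible solution with $h=1$ exists if and only if $x$ is not good. It has $u=0$ and value $(-2^t,-2^t)$, which dominates all the values $(Z,-Z)$.

Hence a good $x$ contributes $2^t$ efficient vectors, and every other $x$ contributes one.

Apply Theorem 1 and then Lemma 3. If $\gamma$ is the number of good assignments, the resulting instance has $m=t+O(s)$ elements and

$$|\mathcal P|=|\mathcal E|=2^t\gamma+(2^k-\gamma)+|\mathcal J|.\tag{5}$$

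Note that $m^\varepsilon\ge s^2$. If $\gamma=0$, then (5) is at most $2^s+m^{O(1)}\le2^{m^\varepsilon}$. If $\gamma\ge1$, it is at least $2^t=2^{m-O(s)}\ge2^{m-m^\varepsilon}$. □

**Corollary 1** *Unless the polynomial hierarchy collapses, the following holds for 2-$\sum UCP$.*

1. *For fixed $0<\varepsilon<1$, no solver algorithm estimates $|\mathcal E|$ or $|\mathcal P|$ within a factor $2^{m-m^\varepsilon}$.*
2. *Neither $|\mathcal E|$ nor $|\mathcal P|$ is a function in $\#P$.*
3. *No solver algorithm samples from $\mathcal P$, or from $\mathcal E$, within total variation distance $1/2$ of the uniform distribution.*

**Proof:**

Apply Theorem 2 with $\varepsilon/2$. The ratio of the two thresholds is $2^{m-2m^{\varepsilon/2}}$, which exceeds $2^{m-m^\varepsilon}$ for large $m$. So 1 follows from (F3), and 2 follows from 1 and (F2).

For 3, run the sampler on the instance of Theorem 2. Efficient vectors correspond bijectively to Pareto optimal solutions, and the oracle recovers a solution from its value. We may therefore assume that a solution is returned.

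If $\gamma\ge1$, then by Theorem 1 and (5) all but at most $2^k+|\mathcal J|$ of the at least $2^t$ Pareto optimal solutions encode a good $x$. For large $s$ the sample thus encodes a good $x$ with probability at least $1/4$. One oracle call tests whether $x$ is good. A constant number of repetitions decides the problem of (F1), and (F3) applies. □

Part 2 separates the size of the Pareto set from the counting problems of [6], which belong to $\#P$. The exact value can still be computed with a $\#P$ oracle, by the theorem of Toda and Watanabe [19]. The difference concerns membership in the class and approximability.

The next proposition shows that little room is left in Theorem 2.

**Proposition 2** *The following holds for 2-$\sum UCP$.*

1. *With an oracle for $\Sigma_2^p$, both $|\mathcal E|$ and $|\mathcal P|$ can be estimated within a factor 2 in randomized polynomial time.*
2. *For every fixed $\alpha$, a solver algorithm can decide whether $|\mathcal E|\le m^\alpha$. It can also distinguish $|\mathcal P|\ge2^m/m^\alpha$ from $|\mathcal P|\le2^{m-1}/m^\alpha$.*

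**Proof:**

Membership in $\mathcal E$ and in $\mathcal P$ can be tested with an $NP$ oracle. So 1 is (F2) relative to this oracle.

For 2, list the efficient vectors by increasing $f_1$, and stop when more than $m^\alpha$ have appeared. Each is the lexicographic minimum of $(f_1,f_2)$ subject to $f_2$ being smaller than in the previous one. For the last claim, test $O(m^\alpha)$ uniformly random subsets for Pareto optimality. □

Thus $m^\varepsilon$ cannot be replaced by $O(\log m)$ in either threshold of Theorem 2, unless the hierarchy collapses.

**Remark 2** *Without an oracle, even a polynomial lower threshold is hard. For $k=0$, formula (5) gives $|\mathcal E|\le m^{O(1)}$ if $\varphi$ is satisfiable and $|\mathcal E|\ge2^t$ otherwise. As a by-product, $\mathcal E$ cannot be listed in time polynomial in the input and the output unless $P=NP$, which is the question raised in [3, 13].*

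### 3.2 Bottleneck objectives

In the problem $Q$-max $P$ the objectives are $f_q(S)=\max_{e\in S}w_q(e)$, and feasible solutions are nonempty. Here the phenomenon of Theorem 2 disappears, however many criteria there are.

**Proposition 3** *Suppose that one can decide in polynomial time whether a subset of $E$ contains a feasible solution. Then the number of efficient vectors of $Q$-max $P$ is a function in $\#P$, even if $Q$ is part of the input. In particular a solver algorithm estimates it within a factor 2.*

**Proof:**

Let $k$ be a vector whose $q$-th entry is a value of $w_q$, and let $E_k=\{e:w(e)\le k\}$. Then $k$ is efficient if and only if $E_k$ contains a feasible solution and none of the $Q$ sets $\{e\in E_k:w_q(e)<k_q\}$ does. This is a polynomial time test. □

## 4 General Results for Constrained Problems

A set $E'\subseteq E$ is **shattered** by $\mathcal F$ if every subset of $E'$ has the form $S\cap E'$ with $S\in\mathcal F$.

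**Lemma 4** *Suppose that $\mathcal F$ shatters a given set $E'$ of $m$ elements. From an instance of 2-$\sum UCP$ with $m$ elements and $N$ efficient vectors one can compute, in polynomial time, weights on $E$ for which $|\mathcal P|=|\mathcal E|=N$. If all feasible solutions have the same cardinality, the weights can be chosen positive and within a factor 2 of each other.*

**Proof:**

Put the given weights on $E'$ and zero weights elsewhere. The two problems then have the same set of values. Now apply Lemma 3. If all feasible solutions have the same cardinality, adding a large constant to every weight merely translates the set of values. □

**Theorem 3** *Let $0<\varepsilon<1$ be fixed. Consider the spanning tree problem, the $s$-$t$ shortest path problem in acyclic digraphs, the assignment problem, or the symmetric TSP with triangle inequality, each with two sum objectives and nonnegative weights. For graphs with $\nu$ nodes and instances with $|\mathcal P|=|\mathcal E|$, it is $\Sigma_2^p$-hard to distinguish*

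$$|\mathcal E|\ge2^{\nu/5}\qquad\text{from}\qquad|\mathcal E|\le2^{\nu^\varepsilon}.$$

**Proof:**

In each case we give a graph with $m\le\nu\le4m$ nodes and a shattered set of $m$ edges.

* For spanning trees, take a chain of $m$ triangles in which consecutive triangles share a node. Select one edge of each triangle.
* For paths, join each of $m$ consecutive pairs of nodes by two directed paths of length two. Select one arc for each pair.
* For assignments, take $m$ disjoint copies of $K_{2,2}$ in $K_{2m,2m}$. Select one edge of each copy.
* For the TSP, take $K_{3m}$ on nodes $a_i,b_i,c_i$ and select the edges $[a_i,b_i]$. A tour may visit the triples one after the other, each in the order $a_i,b_i,c_i$ or $a_i,c_i,b_i$.

In each graph all feasible solutions have the same cardinality. Positive weights within a factor 2 of each other satisfy the triangle inequality. Since $m-m^\varepsilon\ge4m/5\ge\nu/5$ for large $m$, the claim follows from Theorem 2 and Lemma 4. □

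The four graphs were needed only to make the reduction uniform. In general, suppose that the feasible sets of (P) are given by descriptions, such as graphs, whose length $L$ is at least $|E|$.

We say that (P) has **exponentially many feasible solutions**, with exponent $\eta>0$, if for every sufficiently large $L$ some description of length at most $L$ has $|\mathcal F|\ge2^{L^\eta}$.

**Theorem 4** *Let (P) have exponentially many feasible solutions, with exponent $\eta$. Unless the polynomial hierarchy collapses, no solver algorithm estimates $|\mathcal E|$ or $|\mathcal P|$ for 2-$\sum P$ with integer weights within a factor $2^{L^{\eta/2}}$, and neither number is a function in $\#P$. If the feasible solutions of each instance have equal cardinality, the same holds for nonnegative weights.*

**Proof:**

By the lemma of Sauer [14] and Shelah [16], a family of more than $\sum_{i<m}\binom Li$ subsets of a set with at most $L$ elements shatters some set of $m$ elements.

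Given a large $m$, let $L=\lceil m^{3/(2\eta)}\rceil$. Then

$$2^{L^\eta}\ge2^{m^{3/2}}>(L+1)^m\ge\sum_{i<m}\binom Li .$$

So there is a description of length at most $L$ with a shattered set of $m$ elements. Take the description and this set as advice.

Lemma 4 now transfers the instances of Theorem 2, with $\varepsilon=1/2$, to (P). The factor $2^{L^{\eta/2}}=2^{O(m^{3/4})}$ is smaller than the gap $2^{m-2\sqrt m}$. The claims follow from (F3) and (F2). □

For nonnegative weights some additional hypothesis is necessary. In the bicriteria global minimum cut problem with nonnegative weights, one can decide in polynomial time whether a cut meets two given bounds [1]. Efficiency of a vector is then a polynomial time property, and $|\mathcal E|$ does belong to $\#P$.

## 5 Conclusions

We have shown that an unconstrained multicriteria problem can reproduce the efficient set of an arbitrary binary program with linear equations. The overhead is logarithmic in the number of variables and polynomial in the number of additional efficient vectors.

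From this we deduced that estimating the number of Pareto optimal solutions for two sum objectives is $\Sigma_2^p$-hard, even within a factor close to the trivial one. A $\Sigma_2^p$ oracle, on the other hand, suffices for a randomized factor 2 estimate. The expectation of [6] that hard counting problems are typical for multiple criteria thus takes a precise form for the size of the Pareto set: with integer weights of both signs, having exponentially many feasible solutions is enough.

Two questions remain open.

1. Which problems allow a solver algorithm to estimate $|\mathcal E|$ when the weights are nonnegative? Theorem 4 and the minimum cut problem show that both answers occur.
2. Can $|\mathcal P|$ be estimated in randomized polynomial time for the bicriteria assignment problem with polynomially bounded weights? Our reduction uses exponentially large weights. For the unconstrained problem it has to, unless $P=NP$, since dynamic programming computes $|\mathcal P|$ when the weights are small.
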